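# The Cost of Rounding in Unconstrained Least-squares Importance Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

*Unconstrained least-squares importance fitting* (uLSIF) estimates the ratio of two densities by solving a ridge problem for the coefficients of a Gaussian kernel model and rounding the negative coefficients up to zero. Its purpose is to bypass density estimation. We ask whether it still does so after the rounding, and find that in general it does not. On the $d$-dimensional torus, let the ratio have Hölder smoothness $s$ and let the training density have $L^2$-smoothness $t<s$. Without rounding, or with the sign constraint imposed exactly, the squared error has the minimax order $n^{-2s/(2s+d)}$ for every $t$. With rounding, the best attainable order is the same if $t>d/2$. If $t<d/2$, it is exactly $n^{-2t/(2t+d)}$, the rate for estimating the density itself. The lower bound holds for a fixed pair of densities with ratio $1+\frac12\cos x_1$, simultaneously for all kernel widths and regularization parameters.

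**Keywords:** density ratio, non-negativity constraint, Gaussian kernel, convergence rate, model selection

## 1. Introduction

The ratio $w=p_{\rm te}/p_{\rm tr}$ of a test density to a training density, known as the *importance*, supplies weights for covariate shift adaptation and scores for outlier detection. It can be far more regular than either density, and this is a main reason to estimate it directly.

Kanamori, Hido, and Sugiyama (2009) proposed fitting $w$ by least squares, using Gaussian kernels centered at the test points. They kept the estimate non-negative in two ways.

> **Constraining:** *Least-squares importance fitting* (LSIF) minimizes the loss over non-negative coefficients with a linear penalty. LSIFq uses a quadratic penalty instead.
>
> **Rounding:** uLSIF solves the unconstrained ridge problem in closed form and replaces each negative coefficient by zero.

They recommended uLSIF, bounded its distance from LSIF for a given basis, and left non-parametric convergence for future work. Later analyses treat a different estimator, which has a kernel-norm penalty and is truncated, if at all, in its *values* (see Section 5). Truncating values cannot increase the error. Rounding *coefficients* can, and to our knowledge its statistical cost has not been determined.

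We determine this cost up to constant factors. The starting point is that the coefficients of uLSIF estimate $1/p_{\rm tr}$. When $p_{\rm tr}$ is rough, they overshoot and become negative. The overshoot cancels in the fitted function, and rounding destroys the cancellation.

We prove three results. First, LSIF, LSIFq and the unrounded solution are minimax optimal without any smoothness of the densities. Second, uLSIF is also optimal when the training density has more than $d/2$ derivatives in $L^2$. Third, below this threshold the rate of uLSIF drops to that of density estimation, even for an analytic importance. The third is the main result. It covers every choice of the tuning parameters, including those made by cross-validation or by an oracle.

Section 2 sets up the problem and treats the estimators without rounding. Section 3 gives the rates of uLSIF, and Section 4 illustrates the mechanism. Section 5 reviews related work, and Section 6 concludes. Readers interested only in the consequences can omit the appendices, which contain the proofs.

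## 2. Importance Fitting without Rounding

This section fixes the setting and gives the benchmark for uLSIF.

### 2.1 Formulation and Notation

To separate rounding from boundary effects, we work on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ with the uniform probability measure $dx$. Write $p=p_{\rm tr}$, $q=p_{\rm te}$ and $w=q/p$, and let $P,Q$ be the corresponding distributions. We observe two independent i.i.d. samples of size $n$, with empirical measures $P_n,Q_n$.

We write $\mu[g]=\int g\,d\mu$, and $g\mu$ for the measure with density $g$ relative to $\mu$. The norms of $L^r(dx)$ and $L^2(\mu)$ are $\|\cdot\|_r$ and $\|\cdot\|_\mu$. Let $\Pi_R$ be the projection onto the frequencies $\xi\in\mathbb Z^d$ with $|\xi|\le R$. Functions in its range have *degree* at most $R$. Let $V_R$ be the Fourier multiplier $\psi(\xi/R)$, where $0\le\psi\le1$ is smooth and radial, equals one for $|\xi|\le1$, and vanishes for $|\xi|\ge1.1$.

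Fix $M\ge12$ and $L>0$. For $s>0$, let $\mathcal P(s)$ consist of the pairs with $1/M\le p,q\le M$ and

$$\|w-V_Rw\|_\infty\le LR^{-s}\qquad(R\ge1).$$

For $t>0$, let $\mathcal P(s,t)$ be the subclass on which

$$\|p-V_Rp\|_2+\|1/p-V_R(1/p)\|_2\le LR^{-t}\qquad(R\ge1).\tag{1}$$

These are the usual descriptions of Hölder–Zygmund and Besov $B^t_{2,\infty}$ smoothness. We measure error in $\|\cdot\|_2$, which is equivalent to $\|\cdot\|_P$ on these classes.

### 2.2 Estimators

Let $K=K_\sigma$ be convolution with the periodic Gaussian kernel

$$k_\sigma(x)=\sum_{\xi\in\mathbb Z^d}e^{-\sigma^2|\xi|^2/2}e^{i\xi\cdot x}=\frac{(2\pi)^{d/2}}{\sigma^d}\sum_{j\in\mathbb Z^d}e^{-|x-2\pi j|^2/(2\sigma^2)}.$$

With one center at each test point, the model and the empirical loss are

$$f=K(\beta Q_n)=\frac1n\sum_{j=1}^n\beta_jk_\sigma(\cdot-x^{\rm te}_j),\qquad \widehat J(f)=\tfrac12P_n[f^2]-Q_n[f].$$

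Our normalization only rescales the coefficients and the regularization parameter of the original formulation by positive factors.

LSIF minimizes $\widehat J+\lambda Q_n[\beta]$ over $\beta\ge0$, and LSIFq minimizes $\widehat J+\frac\lambda2Q_n[\beta^2]$ over $\beta\ge0$. From now on, $\beta$ denotes the *unconstrained* minimizer of the latter objective, and $\beta_\pm=\max(\pm\beta,0)$. The unrounded estimator and uLSIF are, respectively,

$$\widetilde w_{\sigma,\lambda}=K(\beta Q_n),\qquad \widehat w_{\sigma,\lambda}=K(\beta_+Q_n).$$

### 2.3 Convergence Analysis without Rounding

When $p\equiv1$, the task is density estimation over a Hölder ball. Hence no estimator improves on the squared error $n^{-2s/(2s+d)}$ uniformly over $\mathcal P(s,t)$ (Yang and Barron, 1999; Tsybakov, 2009). This order is attained as follows.

**Theorem 1** *Let $\overline w$ be LSIF, LSIFq or the unrounded estimator. For a sufficiently small constant $a>0$, take $\sigma=a\sqrt{\log n}\,n^{-1/(2s+d)}$ and $\lambda=n^{-2s/(2s+d)}$. Then, uniformly over $\mathcal P(s)$,*

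$$\|\overline w-w\|_2^2=O_p\big(n^{-2s/(2s+d)}\big).$$

*If $w=1+\frac12\cos x_1$, the choice $\sigma=1$, $\lambda=1/n$ gives $O_p((\log n)^{d/2}/n)$.*

The proof is in Appendix C. The same bounds hold for $\max(\widetilde w,0)$, since $w\ge0$.

## 3. Effect of Rounding

We now give matching upper and lower bounds for uLSIF.

### 3.1 Convergence Analysis of uLSIF

**Theorem 2** *Put $m=s$ if $t>d/2$, and $m=\min(s,t)$ otherwise. For a sufficiently small constant $a>0$, take $\sigma=a\sqrt{\log n}\,n^{-1/(2m+d)}$ and $\lambda=n^{a^2-2m/(2m+d)}$. Then, uniformly over $\mathcal P(s,t)$,*

$$\|\widehat w_{\sigma,\lambda}-w\|_2^2=O_p\big(n^{-2m/(2m+d)}\big).$$

*If $t>d/2$, all coefficients are positive with probability tending to one.*

The proof is also in Appendix C. The factor $n^{a^2}$ in $\lambda$ keeps sampling noise from changing the signs of the coefficients, at no cost in the rate.

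### 3.2 Lower Bound for All Tuning Parameters

**Theorem 3** *Let $0<t<d/2$ and $w(x)=1+\frac12\cos x_1$. There are a constant $c>0$ and a density $p$, both independent of $n$, such that $(p,wp)\in\mathcal P(s,t)$ for every $s$ and*

$$\Pr\Big(\inf_{\sigma>0,\ \lambda>0}\|\widehat w_{\sigma,\lambda}-w\|_2^2\ge c\,n^{-2t/(2t+d)}\Big)\longrightarrow1 .$$

The proof is in Appendix D. The density satisfies $1/6\le p\le2$, so the two distributions overlap well. For this pair the estimators of Theorem 1 have a nearly parametric rate, while the exponent of uLSIF tends to zero with $t$.

### 3.3 Exact Rate and Approximation Error

Theorems 1–3, the minimax bound quoted above and the triangle inequality give the following.

**Corollary 4** *Let $0<t<s$. The worst-case squared error of optimally tuned uLSIF over $\mathcal P(s,t)$ has, in probability, the exact order*

$$n^{-2t/(2t+d)}\quad\text{if }t<d/2,\qquad\qquad n^{-2s/(2s+d)}\quad\text{if }t>d/2.$$

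*For the pair in Theorem 3, the squared distance from LSIF with $\sigma=1$, $\lambda=1/n$ to the whole family $\{\widehat w_{\sigma,\lambda}\}$ has exact order $n^{-2t/(2t+d)}$.*

The first rate is the classical one for estimating a density of smoothness $t$. For $s>d/2$, the exponent jumps from $1/2$ to $2s/(2s+d)$ as $t$ crosses $d/2$.

## 4. Illustrative Example

The calculation in this section is heuristic and serves to motivate Appendix D.

For small $\lambda$, the ridge problem acts like a sharp frequency cutoff at $\Omega=\sqrt{\log(1/\lambda)}/\sigma$. The coefficients vary only at frequencies below $\Omega$, and at those frequencies $\beta q$ matches $K^{-1}w$.

Suppose that on some region $w$ is nearly constant and $p=G(\omega x_1)$, where $G$ is even and periodic with mean one, and $\Omega/2<\omega<\Omega$. Then $\beta$ contains only the harmonics $0,\pm1$ of $\theta=\omega x_1$. Write $\langle\cdot\rangle$ for the mean over $\theta$, and put $m_k=\langle G\cos^k\theta\rangle$. The matching conditions $\langle G\beta\rangle=1$ and $\langle G\beta\cos\theta\rangle=0$ give

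$$\beta=\frac{m_2-m_1\cos\theta}{m_2-m_1^2}.$$

If $G=20/11$ where $\cos\theta>0$ and $G=2/11$ elsewhere, then

$$m_1=\frac{18}{11\pi}>\frac12=m_2.\tag{2}$$

So a fixed fraction of the coefficients is negative, and rounding causes an error of constant size on the region.

Condition (1) permits such a region to have volume of order $\omega^{-2t}$. A cube of that volume contains many periods precisely when $t<d/2$. If there is one such cube for each scale, every tuning incurs a squared error of order $\Omega^{-2t}$. Balancing this against the variance $\Omega^d/n$ gives the rate in Theorem 3.

## 5. Relation to Existing Work

### 5.1 Convergence of Direct Importance Estimators

Theorems 4 and 5 of Kanamori, Hido, and Sugiyama (2009) compare uLSIF with its *rounded* population limit for a fixed basis. Their Theorems 6 and 7 bound its distance from LSIF from above, without giving a non-parametric rate.

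Sugiyama et al. (2008) proved non-parametric bounds for the Kullback–Leibler loss. For the squared loss, Kanamori, Suzuki, and Sugiyama (2009) introduced the kernel-norm penalty and truncated the fitted values. Zellinger et al. (2023) and Liu et al. (2026) developed the kernel theory further, under source conditions. Kpotufe (2017) and Holzmann and Meister (2026) studied local estimators of smooth ratios. That a direct estimator can exploit the smoothness of the ratio alone is therefore not new. Theorem 1 establishes it for the original algorithms, so that the loss in Theorem 3 can be attributed to rounding.

### 5.2 Non-negative Coefficients

Marteau-Ferey et al. (2020) and Kim (2024) discuss the limited flexibility of kernel models with non-negative coefficients. That limitation does not explain Theorem 3, because LSIF attains a nearly parametric rate within the same cone. Our positive comparison function follows the deconvolution idea used for Gaussian mixtures by Kruijer et al. (2010). The coefficients also resemble least-squares quadrature weights, whose positivity was studied by Huybrechs (2009).

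Three further devices are borrowed: the oscillation proof of sampling inequalities (Gröchenig, 1992), the conjugation method of Combes and Thomas (1973), and band-limited test functions that detect gaps between nodes (Yudin, 1995).

### 5.3 Discussion

Table 1 collects the rates. In practice, one should truncate the values and leave the coefficients alone. This keeps the closed-form solution. It also keeps the analytic leave-one-out formula, which produces the held-out coefficients before any rounding.

| Method | Closed form | $t<d/2$ | $t>d/2$ |
|---|---|---|---|
| LSIF, LSIFq | No | $n^{-2s/(2s+d)}$ | $n^{-2s/(2s+d)}$ |
| Ridge, values truncated | Yes | $n^{-2s/(2s+d)}$ | $n^{-2s/(2s+d)}$ |
| uLSIF, coefficients rounded | Yes | $n^{-2t/(2t+d)}$ | $n^{-2s/(2s+d)}$ |

Table 1: Squared error over $\mathcal P(s,t)$, $t<s$, under optimal tuning.

## 6. Conclusions

Rounding makes uLSIF depend on the regularity of the training density. Above smoothness $d/2$ it costs nothing in the rate. Below that level it brings back exactly the rate of density estimation, and no model selection rule can prevent this.

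Our results concern the torus, equal sample sizes and the model with all test points as centers. The upper bounds use known smoothness. Subsampled centers, adaptive upper bounds and the exact rate at $t=d/2$ remain open.

## Appendix A. Sampling Estimates

Throughout the appendices, $n$ is large. Constants in $\lesssim$ and $\asymp$ do not depend on $n,\sigma,\lambda$, and $o(\cdot)$ is uniform in $\sigma,\lambda$.

A multiplier $F(\xi/R)$ has a kernel of $L^1$ norm $\lesssim\|F\|_{H^d(\mathbb R^d)}$, by Cauchy–Schwarz, Plancherel and periodization. Thus the kernels of $V_R$ are bounded in $L^1$, and as operators on $L^\infty$,

$$\begin{aligned}
\|K^{-1}V_R\|&\lesssim(1+\sigma R)^Ce^{0.605\sigma^2R^2},\\
\|(I-V_R)K\|&\lesssim(\sigma R)^Ce^{-\sigma^2R^2/2}&&(\sigma R\ge1),\\
\|(K^{\pm1}-I)V_R\|&\lesssim\sigma^2R^2&&(\sigma R\le1).
\end{aligned}\tag{3}$$

We also use $\|g\|_\infty\lesssim R^{d/2}\|g\|_2$ for $g$ of degree at most $R$, where $R\ge1$.

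A *noise measure* is a measure $g_1(P_n-P)+g_2(Q_n-Q)$ with deterministic $|g_1|,|g_2|\lesssim1$. An example is

$$Z=Q_n-wP_n.$$

Each proof uses a fixed number of noise measures and their linear combinations with bounded coefficients. For these measures $\nu$, the following events have probability tending to one, and we work on them from now on.

- **(E1)** $P_n(I)\asymp Q_n(I)\asymp|I|$ for every cube $I$ of a partition with side $h\asymp(\log n/n)^{1/d}$.
- **(E2)** $\|V_R\nu\|_\infty\lesssim(R^d\log n/n)^{1/2}$ for $1\le R\le(n/\log n)^{1/d}$.
- **(E3)** $\|\Pi_R\nu\|_2\lesssim(R^d/n)^{1/2}$ for $(\log n)^{1/4}\le R\le n^{1/d}$.

Chernoff's bound gives (E1). For dyadic $R$, (E2) follows from Bernstein's inequality on a polynomially fine grid. The identity $V_R=V_RV_{R'}$ for $R'\ge1.1R$ extends it to all $R$.

For (E3), let $U_i$ be i.i.d. centered vectors in a real Hilbert space, with covariance $\Sigma$ and sample mean $\overline U$. Suppose that $\|U_i\|^2\lesssim R^d\lesssim n$ and $\operatorname{tr}\Sigma^2\lesssim R^d$. Then

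$$\mathbb E\|\overline U\|^2=\frac{\operatorname{tr}\Sigma}n,\qquad \operatorname{Var}\|\overline U\|^2=\frac{\operatorname{Var}\|U_1\|^2+2(n-1)\operatorname{tr}\Sigma^2}{n^3}\lesssim\frac{R^d}{n^2}.\tag{4}$$

This applies to each sample's contribution to $\Pi_R\nu$, for which $\|\Sigma\|\lesssim1$ and $\operatorname{rank}\Sigma\lesssim R^d$. Chebyshev's inequality gives failure probability $O(R^{-d})$, whose sum over the dyadic $R$ in the range tends to zero.

Put

$$\eta=(R^d/n)^{1/2},\qquad\kappa=e^{-0.49\sigma^2R^2},\qquad \operatorname{tail}(g)=\max_{\mu\in\{dx,P_n,Q_n\}}\|(I-\Pi_R)g\|_\mu .$$

**Lemma 5** *Let $\sigma\ge h$, let $Rh$ be sufficiently small, and let $\mu,\mu'\in\{dx,P_n,Q_n\}$.*

(a) *If $g$ has degree at most $R$, then $\|g\|_\mu\asymp\|g\|_2$.*

(b) *$\|K(g\mu')\|_\mu\lesssim\|g\|_{\mu'}$ and $\operatorname{tail}(K(g\mu'))\lesssim\kappa\|g\|_{\mu'}$.*

(c) *If $\nu$ is a non-negative measure, then $\operatorname{tail}(K\nu)\lesssim\kappa\|K\nu\|_2$.*

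**Proof** The Sobolev–Poincaré inequality on each cube gives

$$\sum_I|I|\operatorname{osc}_I(g)^2\lesssim\sum_{1\le|\alpha|\le d}h^{2|\alpha|}\|\partial^\alpha g\|_2^2\lesssim(Rh)^2\|g\|_2^2.$$

With (E1), this proves (a).

By (E1), $K_{\sigma/10}\mu\lesssim1$. Jensen's inequality then shows that $K_{\sigma/10}:L^2(dx)\to L^2(\mu)$ is bounded, and so is its adjoint. Factor $K=K_{\sigma/10}K_{\sqrt{0.98}\sigma}K_{\sigma/10}$. The middle multiplier is at most $\kappa$ for $|\xi|>R$, which proves (b). For (c), use the same factorization and the pointwise inequality

$$k_{\sigma'}\le(\sigma/\sigma')^dk_\sigma\qquad(\sigma'\le\sigma).\tag{5}$$

∎

If $R$ is also in the range of (E3), splitting at frequency $R$ gives, for any $g$ and for the noise measures $\nu$,

$$\|g\|_\mu\lesssim\|g\|_{\mu'}+\operatorname{tail}(g),\qquad |Z[g]|\lesssim\eta\|g\|_2+\operatorname{tail}(g),\qquad\|K\nu\|_\mu\lesssim\eta+\kappa.\tag{6}$$

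## Appendix B. Stability of the Ridge Solution

Write $f=\widetilde w_{\sigma,\lambda}$. The normal equations are

$$f=K(\beta Q_n),\qquad\lambda\beta=K(Q_n-fP_n).\tag{7}$$

The second equation holds at the test points, and we use it to extend $\beta$ to all of $\mathbb T$. In this appendix, $\beta_0$ is any bounded function and $f_0=K(\beta_0Q_n)$.

**Lemma 6** *Suppose that (6) applies and $\kappa\le\eta\sqrt\lambda$. For every $u\in L^2(dx)$,*

$$\|f-f_0\|_2+\sqrt\lambda\|\beta-\beta_0\|_{Q_n}\lesssim\eta+\|f_0-w\|_{P_n}+\lambda\|u\|_2+\sqrt\lambda\|\beta_0-Ku\|_{Q_n}.$$

**Proof** Put $\delta=\beta-\beta_0$, $g=f-f_0$ and $E^2=\|g\|_{P_n}^2+\lambda\|\delta\|_{Q_n}^2$. Integrating the second equation of (7) against $\delta Q_n$ gives

$$E^2=Z[g]+P_n[(w-f_0)g]-\lambda\int ug\,dx-\lambda Q_n[(\beta_0-Ku)\delta].$$

Lemma 5(b) gives $\operatorname{tail}(g)\lesssim\eta E$, so $\|g\|_2\lesssim E$. Now apply (6) and Cauchy–Schwarz. ∎

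To control signs we need uniform estimates. For the rest of this appendix, assume for some fixed $c>0$ that

$$\sigma\lesssim1,\qquad n\sigma^d\ge n^c,\qquad n^{-3}\le\lambda\le1,\qquad R=10\sqrt{\log n}/\sigma.\tag{8}$$

Put $\bar\eta=\eta\sqrt{\log n}$. We have

$$\sum_{|\xi|>R}e^{-\sigma^2|\xi|^2/3}\lesssim n^{-25}\sigma^{-d}\le n^{-24}.\tag{9}$$

Together with (E2), this gives $\|K\nu\|_\infty\lesssim\bar\eta$ for the noise measures. The same bound holds for $K_{\sigma/10}\nu$.

On the complex space $\mathcal H=L^2(P_n)\oplus L^2(Q_n)$, define

$$S(z_1,z_2)=\lambda^{-1/2}\big(-K(z_2Q_n),\,K(z_1P_n)\big).$$

The output is a pair of functions on $\mathbb T$, and by restriction an element of $\mathcal H$. Since $S$ is skew-adjoint,

$$\|(I+S)z\|_{\mathcal H}^2=\|z\|_{\mathcal H}^2+\|Sz\|_{\mathcal H}^2.\tag{10}$$

**Lemma 7** *Under (8), $\|S(I+S)^{-1}y\|_\infty\lesssim(\log n)^{d/2}\max|y|$ for all $y\in\mathcal H$.*

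**Proof** Let $\ell=C_0\sigma^2R$, where $C_0$ is a large constant. For $\theta\in\mathbb C^d$ with $|\theta|\le1/\ell$, define $S_\theta$ by replacing the multiplier of $K$ with $\exp(-\sigma^2(\xi+\theta)\cdot(\xi+\theta)/2)$.

For $|\xi|\le R$, the new multiplier is $1+O(1/C_0)$ times the old one. For $|\xi|>R$, its modulus is at most $e^{-\sigma^2|\xi|^2/3}$, so by (9) these frequencies contribute $O(n^{-22}\|z\|_{\mathcal H})$ to $S_\theta z$, uniformly on $\mathbb T$. Lemma 5(a) and (10) therefore give

$$\|(S_\theta-S)z\|_{\mathcal H}\le\tfrac12\|(I+S)z\|_{\mathcal H},\qquad\|S_\theta z\|_\infty\lesssim R^{d/2}\|(I+S)z\|_{\mathcal H}.$$

Hence $\Gamma_\theta=S_\theta(I+S_\theta)^{-1}$ is analytic in $\theta$ and has norm $\lesssim R^{d/2}$ from $\mathcal H$ to $L^\infty$. For integer $\theta$, we have $\Gamma_\theta=e^{-i\theta\cdot x}\Gamma_0e^{i\theta\cdot x}$.

Fix a point $x$ and one output component. Let $g_x\in\mathcal H$ be the kernel of the functional $y\mapsto(\Gamma_0y)(x)$, as a function of $x'$. Take the $d$-th unit-step difference of $\Gamma_\theta$ in the coordinate $\theta_j$. Cauchy's estimate gives

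$$\big\|(e^{i(x'_j-x_j)}-1)^dg_x\big\|_{\mathcal H}\lesssim\ell^dR^{d/2}$$

when $\ell\le1/(2d)$. For larger $\ell$, this already follows from $\|g_x\|_{\mathcal H}\lesssim R^{d/2}$. Thus

$$\|(1+\operatorname{dist}(x,\cdot)/\ell)^dg_x\|_{\mathcal H}\lesssim R^{d/2}.$$

By (E1), $(P_n+Q_n)[(1+\operatorname{dist}(x,\cdot)/\ell)^{-2d}]\lesssim\ell^d$. Cauchy–Schwarz now bounds the $L^1$ norm of $g_x$ by $C(\ell R)^{d/2}\lesssim(\log n)^{d/2}$. ∎

**Lemma 8** *Assume (8). Let $u$ have degree at most $R$ and satisfy $\lambda\|u\|_\infty\le1$. Write $\beta_0-Ku=\zeta_1+\zeta_2$, and put*

$$\Delta=(\log n)^{d/2}\big(\bar\eta+\|f_0-w\|_\infty+\lambda\|u\|_\infty+\sqrt\lambda\|\zeta_1\|_\infty\big).$$

*At the test points, $\beta=\beta_0+\delta_1+\delta_2$ with $\max|\delta_1|\lesssim\Delta/\sqrt\lambda$ and $\|\delta_2\|_{Q_n}\le\|\zeta_2\|_{Q_n}$. If $\zeta_2=0$, then also*

$$\|f-w\|_\infty+\sqrt\lambda\|\beta-\beta_0\|_\infty\lesssim\Delta.$$

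**Proof** Let $Z'=(P_n-P)/p$. On functions of degree at most $1.1R$, the map

$$\varphi\mapsto V_R(\varphi Z')=V_R(\varphi\,V_{3R}Z')$$

has $L^\infty$ operator norm $O(\bar\eta)=o(1)$, by (E2). So the equation $\varphi+V_R(\varphi Z')=V_RZ-\lambda u$ has a solution with $\|\varphi\|_\infty\lesssim\bar\eta+\lambda\|u\|_\infty$.

Put $f_1=w+\varphi/p$. The measure $Q_n-f_1P_n=Z-\varphi\,dx-\varphi Z'$ has bounded total variation, and its Fourier coefficients for $|\xi|\le R$ are those of $\lambda u$. By (9), $K(Q_n-f_1P_n)=\lambda Ku+O(n^{-24})$.

For $z=(f-f_1,\sqrt\lambda(\beta-\beta_0))$, Eq. (7) now gives, at every point of $\mathbb T$,

$$z+Sz=\big(f_0-f_1,\ -\sqrt\lambda\zeta_1+O(n^{-22})\big)+\big(0,\,-\sqrt\lambda\zeta_2\big).$$

Apply Lemma 7 to the first term, using $(I+S)^{-1}=I-S(I+S)^{-1}$. Apply (10) to the second. ∎

## Appendix C. Upper Bounds

This appendix proves Theorems 1 and 2. For Theorem 1, set $m=s$.

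Put $\rho=n^{1/(2m+d)}$ and $R=10\rho/a$. Then (8) holds, $\kappa=n^{-49}$ and $\eta\asymp\rho^{-m}$. By (3), $K^{-1}V_\rho$ has $L^\infty$ operator norm $\lesssim n^{a^2}$. Define

$$v=K^{-1}V_\rho w,\qquad\beta_0=v/q.$$

Splitting $w$ into $V_{\sqrt\rho}w$ and the remainder, we obtain from (3)

$$\|v-w\|_\infty\lesssim\sigma^2\rho+n^{a^2}\rho^{-m/2}\lesssim n^{-c},\tag{11}$$

where $c>0$ is independent of $a$ once $a$ is small. In particular, $\beta_0=1/p+o(1)$ is bounded above and below by positive constants. Since $f_0-V_\rho w=K(\beta_0(Q_n-Q))$,

$$\|f_0-w\|_2+\|f_0-w\|_{P_n}\lesssim\eta,\qquad\|f_0-w\|_\infty\lesssim\bar\eta.\tag{12}$$

**Proof of Theorem 1** Here $\lambda\lesssim\eta^2$. For the unrounded estimator, apply Lemma 6 with $u=0$.

For LSIF or LSIFq, put $g=\overline w-f_0$. Comparison with the feasible vector $\beta_0$ gives

$$\tfrac12\|g\|_{P_n}^2\le Z[g]+P_n[(w-f_0)g]+C\lambda.$$

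Both functions have non-negative coefficients, so Lemma 5(c) gives $\operatorname{tail}(g)\lesssim\kappa(1+\|g\|_2)$. By (6) and (12), $\|g\|_2^2\lesssim\eta\|g\|_2+\eta^2$. Hence $\|\overline w-w\|_2\lesssim\eta$.

For $w=1+\frac12\cos x_1$ and $\sigma=1$, repeat these arguments with $R=10\sqrt{\log n}$ and $v=K^{-1}w=1+\frac12e^{1/2}\cos x_1>0$. ∎

**Proof of Theorem 2** Now $\lambda\asymp\eta^2n^{a^2}$. Let $u=K^{-1}V_\rho(1/p)$. Then $\|u\|_\infty\lesssim n^{a^2}$ and

$$\beta_0-Ku=(v-w)/q+\zeta,\qquad\zeta=(I-V_\rho)(1/p).$$

Markov's inequality and (1) give $\|\zeta\|_{Q_n}=O_p(\rho^{-t})$. For small $a$, Lemma 6, (11) and (12) yield

$$\|f-w\|_2\lesssim\eta+\lambda n^{a^2}+\sqrt\lambda\,(n^{-c}+\|\zeta\|_{Q_n})=O_p(\eta).$$

If $t\le d/2$, apply Lemma 8 with $\zeta_2=\zeta$. We have $\Delta/\sqrt\lambda\to0$, so $\beta_0+\delta_1>0$ and $\beta_-\le|\delta_2|$. By Lemma 5(b), rounding changes the estimate by $\|K(\beta_-Q_n)\|_2=O_p(\rho^{-t})=O_p(\eta)$.

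If $t>d/2$, take the continuous version of $p$. Summing (1) over dyadic frequency bands gives $\|\zeta\|_\infty\lesssim\rho^{d/2-t}$. Apply Lemma 8 with $\zeta_2=0$. Again $\Delta/\sqrt\lambda\to0$, so $\beta=1/p+o(1)>0$ and nothing is rounded. ∎

## Appendix D. Lower Bound

This appendix proves Theorem 3. Put $\gamma=t/(2t+d)<1/4$ and $\rho=n^{1/(2t+d)}$, so that

$$n^{-2\gamma}=\rho^{-2t}=\rho^d/n.$$

### D.1 Construction of the Density

Mollifying the step function in (2) gives a smooth, even, $2\pi$-periodic function $G$ with mean one, values in $[2/11,20/11]$, and $m_1>m_2$. For small $\delta_0>0$, we have $m_1-\delta_0>m_2-\delta_0m_1>0$. A positive combination of a constant and a Fejér kernel therefore gives an even trigonometric polynomial $H\ge0$ with $\langle H\rangle=m_1-\delta_0$ and $\langle H\cos\theta\rangle=m_2-\delta_0m_1$. In other words,

$$G(\theta)(\cos\theta-\delta_0)-H(\theta)\quad\text{has no harmonics of order }0,\pm1.\tag{13}$$

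Let $\omega_j=(5/4)^j$ and $\ell_j=c_1\omega_j^{-2t/d}$, for all $j$ large enough that $\omega_j\ell_j\ge1$. For small $c_1$, there are disjoint cubes $B_j$ of side $\ell_j$ in $\{|x_1|<\pi/2\}$. Let $0\le\chi_j\le1$ be rescaled copies of one smooth cutoff, supported in $B_j$ and equal to one on the concentric cube of half the side. On $\{|x_1|\le\pi/2\}$, define

$$p_0=1+\sum_j\chi_j(x)\big(G(\omega_jx_1)-1\big).$$

Extend $p_0$ with period $\pi$ in $x_1$, and normalize it to a density $p=c_pp_0$. For small $c_1$, we have $1/6\le p\le2$. Periodicity gives $\int p\cos x_1\,dx=0$, so $q=wp$ is a density with values in $[1/12,3]$.

The $j$-th piece of $p_0-1$, or of $1/p_0-1$, has derivatives of order $k\ge0$ with $L^2$ norm $\lesssim c_1^{d/2}\omega_j^{k-t}$. Taking an integer $k>t$, we bound the left side of (1) by

$$Cc_1^{d/2}\sum_j\omega_j^{-t}\min\{1,(\omega_j/R)^k\}\le LR^{-t}$$

for small $c_1$. Since $V_Rw=w$ for $R\ge1$, the pair belongs to every $\mathcal P(s,t)$.

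### D.2 Further Properties of the Sample

We use (E2) and (E3) for $Z$, $(P_n-P)/p$, $Q_n-Q$, $(Q_n-Q)/q$ and $\cos x_1\,(Q_n-Q)/q$. The following events also have probability tending to one. In (E5) and (E6), $r$ lies in $[(\log n)^{1/4},n^{1/d}]$.

- **(E4)** For a small constant $c_2$, the points farther than $h_0=(c_2\log n/n)^{1/d}$ from every test point form a set of measure at least $n^{-\gamma/2}/2$.
- **(E5)** $\|(V_{2r}-V_r)Z\|_1\gtrsim(r^d/n)^{1/2}$ for every dyadic $r$.
- **(E6)** For every power $r$ of $1.03$, there is a real $g$ of degree at most $1.03r$ such that $\|g\|_2=1$, $Q_n[g]\gtrsim(r^d/n)^{1/2}$, and $P_n[g\varphi]=0$ for all $\varphi$ of degree at most $r$.
- **(E7)** $\|(I-V_{\sqrt\rho})(1/p)\|_{Q_n}\le\rho^{-t/4}$.

In (E4), the measure has mean at least $(1-Ch_0^d)^n\ge n^{-\gamma/2}$. Its variance is $\lesssim nh_0^{2d}=o(n^{-\gamma})$, by the Efron–Stein inequality.

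In (E5), the value at each point is a sum of independent centered terms of size $O(r^d/n)$, with total variance $\asymp r^d/n$. Its fourth moment is $\lesssim(r^d/n)^2$, so its first absolute moment is $\gtrsim(r^d/n)^{1/2}$. Changing one observation changes the $L^1$ norm by $O(1/n)$, so that norm has variance $O(1/n)$. The failure probabilities are $O(r^{-d})$, and their sum tends to zero.

For (E6), condition on the training sample. Consider the real functions of degree at most $1.03r$ that satisfy the stated orthogonality and $Q[g]=0$. They form a space of dimension $\asymp r^d$, which we equip with the $L^2(Q)$ inner product. The vector representing evaluation at a test point is centered, has identity covariance, and has squared norm $\lesssim r^d$. By (4), the functional $Q_n$ has norm $\gtrsim(r^d/n)^{1/2}$ on this space, except with probability $O(r^{-d})$. These probabilities again sum to $o(1)$.

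Finally, (E7) follows from (1) and Markov's inequality.

None of these events involves $\sigma$ or $\lambda$, and the rest of the proof is deterministic. Fix any $\sigma,\lambda>0$, and put

$$\nu_\pm=\beta_\pm Q_n,\qquad f_\pm=K\nu_\pm,\qquad\varepsilon=\|f_+-w\|_2,\qquad N=n\sigma^d.$$

Thus $f_+$ is uLSIF and $f=f_+-f_-$. We may assume $\varepsilon\le n^{-\gamma}$, and we must show $\varepsilon\gtrsim n^{-\gamma}$.

### D.3 Consequences of a Small Error

The Fourier coefficients of $f_+$ at $0$ and at the first unit vector are $1+o(1)$ and $1/4+o(1)$. Since $\nu_+\ge0$, this forces $e^{\sigma^2/2}\le5$. Hence $\sigma\lesssim1$, and

$$v=K^{-1}w=1+\tfrac12e^{\sigma^2/2}\cos x_1$$

is bounded. Below, $\beta_0=v/q$, so that $f_0-w=K(\beta_0(Q_n-Q))$.

We first show that

$$N\gtrsim(\log n)^{1+d/2}.\tag{14}$$

It suffices to treat $\sigma\le1$. Choose an even Schwartz function $\Phi$ on $\mathbb R^d$ with integral one, spectrum in the unit ball, and $\Phi(x)\le0$ for $|x|>C$. A multiple of $(C^2-|x|^2)g(x)^2$ will do, where $g\ne0$ is real, even and Schwartz with spectrum in the ball of radius $1/2$, and $C$ is large.

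Let $\Phi_r$ be the periodic kernel with Fourier coefficients $\widehat\Phi(\xi/r)$, where $r=\sqrt{\gamma\log n}/\sigma$. Then

$$\|\Phi_r*(\nu_+-v\,dx)\|_2\lesssim e^{\sigma^2r^2/2}\varepsilon\le n^{-\gamma/2},\qquad\Phi_r*v\ge0.1.$$

At points farther than $C/r$ from all test points, $\Phi_r*\nu_+\le0$. These points therefore have measure $O(n^{-\gamma})$. By (E4), $C/r>h_0$, which is (14).

Now set

$$R=10\sqrt{\log N}/\sigma,\qquad\text{so that}\qquad\kappa=N^{-49},\quad\eta^2\asymp(\log N)^{d/2}/N.$$

By (14), $\sigma\ge h$ and $Rh\to0$. Also $R\gtrsim\sqrt{\log n}$, as one sees by treating $N\ge\sqrt n$ and $N<\sqrt n$ separately. So Lemma 5 and (6) apply. In particular, $\|f_+-w\|_{P_n}\lesssim\varepsilon+\kappa$ and $\|f_\pm\|_{P_n}\asymp\|f_\pm\|_2$.

Integrating the second equation of (7) against $\nu_-$ and $\nu_+$ gives

$$\begin{aligned}
\|f_-\|_{P_n}^2+\lambda\|\beta_-\|_{Q_n}^2&=-Z[f_-]+P_n[(f_+-w)f_-],\\
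\lambda\|\beta_+\|_{Q_n}^2&=Z[f_+]+P_n[(w-f)f_+].
\end{aligned}$$

Use (6), Lemma 5(c) and $Q_n[\beta_+]=\int f_+\,dx\ge1/2$. We obtain

$$\|f_-\|_2\lesssim\varepsilon+\eta,\qquad\lambda\lesssim\varepsilon+\eta,\qquad Q_n[|\beta|]\lesssim1.\tag{15}$$

Keeping only the diagonal terms in $\|f_\pm\|_2^2$, and using $\|k_\sigma\|_2^2\gtrsim\sigma^{-d}$, gives $\|\beta\|_{Q_n}\lesssim\sqrt N$. Eq. (7) gives $\operatorname{tail}(\lambda\beta)\lesssim\kappa$. It follows that

$$\lambda\|\beta\|_2\lesssim\lambda+\eta\sqrt\lambda+N^{-3/2}.\tag{16}$$

Indeed, for $\lambda<N^{-2}$ we use $\|\beta\|_{Q_n}\lesssim\sqrt N$. Otherwise we use Lemma 6 with $u=0$.

### D.4 Wide Kernels: Error from Rounding

We claim that $R\gtrsim\rho$. To prove this, suppose that $R\le\rho$. Then $n^{2\gamma}\le N\lesssim n$ and $\eta\le n^{-\gamma}$. By (15),

$$\|f_-\|_2\lesssim n^{-\gamma},\qquad\lambda\lesssim n^{-\gamma}.\tag{17}$$

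*Step 1: a lower bound on $\lambda$.* Choose a power $r$ of $1.03$ with $1.02\le\sigma r/\sqrt{\log N}\le1.051$, and take $g$ from (E6). By (7),

$$N^{-1/2}\lesssim Q_n[g]=P_n[g\,(I-\Pi_r)f]+\lambda\int\beta\,K^{-1}g\,dx.$$

Lemma 5(c), applied to $f_\pm$ at frequency $r$, bounds the first term by $CN^{-0.509}$. Also $\|K^{-1}g\|_2\le N^{0.586}$. If $\lambda\le N^{-1.2}$, then (16) bounds the second term by $N^{-0.514+o(1)}$, a contradiction. Hence $\lambda>N^{-1.2}$.

*Step 2: the frequency cutoff.* Lemma 8 now applies, with the frequency $10\sqrt{\log n}/\sigma\asymp R$. Take $u=0$ and $\zeta_2=0$. Since $\bar\eta=N^{-1/2+o(1)}\le\lambda^{0.415}$, we get

$$\|f-w\|_\infty\le\lambda^{0.41},\qquad\|\beta\|_\infty\le\lambda^{-0.09}.$$

Put $\Omega=\sqrt{\log(1/\lambda)}/\sigma\asymp R$. As $K(\beta Q_n-v\,dx)=f-w$, Eq. (3) gives

$$\|V_{0.8\Omega}(\beta Q_n-v\,dx)\|_\infty\lesssim(\log n)^C\lambda^{0.41-0.3872}=o(1).\tag{18}$$

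Next, $Q_n-fP_n=Z+(w-f)P_n$, so $\|K_{\sigma/10}(Q_n-fP_n)\|_\infty\lesssim\lambda^{0.41}$. Let $b=V_{1.1\Omega}\beta$. Using (7), and (3) with width $\sqrt{0.99}\sigma$, we get

$$\|\beta-b\|_\infty\lesssim(\log n)^C\lambda^{-1+0.598+0.41}=o(1).\tag{19}$$

The function $b$ has degree at most $1.21\Omega$, and $Q_n[|b|]\lesssim1$ by (15) and (19). Lemma 5(a) gives $\|b\|_\infty^2\lesssim\Omega^dQ_n[b^2]\lesssim\Omega^d\|b\|_\infty$. Therefore

$$\|b\|_\infty\lesssim\min(\lambda^{-0.09},\Omega^d).\tag{20}$$

*Step 3: negative coefficients.* Choose $j$ with $\omega=\omega_j\in[0.62\Omega,0.775\Omega]$. Put $B=B_j$, so that $|B|\asymp\Omega^{-2t}$. Let $\chi\ge0$ be a rescaled fixed smooth bump, supported in the concentric half of $B$, with $\int\chi\,dx\asymp|B|$. Define

$$\varphi_1=\chi\,(\cos\omega x_1-\delta_0),\qquad\varphi_2=c_p\,\chi\,w\,H(\omega x_1)\ge0.$$

Call a quantity *negligible* if it is $O(\Omega^{-k})$ for every $k$. Because $t<d/2$, the product $\ell_j\Omega$ grows as a positive power of $\Omega$. Hence, for $|\xi|\ge0.02\Omega$, the Fourier transforms of $\chi$, $\chi w$ and $\chi v$ are $O(|\xi|^{-k})$ for every $k$. For a large constant $C$, the following functions are therefore uniformly negligible:

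$$(I-V_{0.8\Omega})\varphi_1,\qquad(I-V_{C\Omega})\varphi_2,\qquad\Pi_{1.21\Omega}(q\varphi_1-\varphi_2).\tag{21}$$

For the last one we used (13) and $2\omega\ge1.24\Omega$.

By (20) and (21), each $b\varphi_i$ has degree $O(\Omega)$ up to a negligible term. So (E2) gives, for the noise measures $\nu$,

$$|\nu[b\varphi_i]|\lesssim\bar\eta\,\lambda^{-0.09}|B|+o(|B|)=o(|B|).\tag{22}$$

Write $\approx$ for equality up to $o(|B|)$. Then

$$\begin{aligned}
Q_n[\beta\varphi_2/q]&\approx Q_n[b\varphi_2/q]\approx\int b\varphi_2\,dx\approx\int bq\varphi_1\,dx\\
&\approx Q_n[b\varphi_1]\approx Q_n[\beta\varphi_1]\approx\int v\varphi_1\,dx\approx-\delta_0\int v\chi\,dx.
\end{aligned}$$

The first and fifth steps use (19) and $Q_n(B)\lesssim|B|$. The second and fourth use (22), and the third uses (21). The sixth uses (18), (21) and $Q_n[|\beta|]\lesssim1$. The last uses the Fourier decay of $\chi v$.

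Since $v\ge1$ on $B$ and $0\le\varphi_2/q\lesssim1_B$, we conclude that $\nu_-(B)\gtrsim|B|$.

*Step 4: the resulting error.* Each kernel has a fixed fraction of its mass within distance $\sigma$ of its center. So $f_-$ has integral $\gtrsim|B|$ over a set of measure $\lesssim\max(|B|,\sigma^d)$. By Cauchy–Schwarz and (17),

$$\frac{|B|^2}{\max(|B|,\sigma^d)}\lesssim n^{-2\gamma}.$$

If $\sigma^d>|B|$, then $\Omega^{d-2t}\lesssim(\log n)^{d/2}$. The left side would then be at least $(\log n)^{-C}$, which is impossible. Hence $\Omega^{-2t}\asymp|B|\lesssim\rho^{-2t}$, and $R\asymp\Omega\gtrsim\rho$ as claimed.

### D.5 Narrow Kernels: Error from Noise

We now know that $\eta\gtrsim n^{-\gamma}\ge\varepsilon$ and $\sigma\lesssim\sqrt{\log n}/\rho$. By (15), $\lambda\lesssim\eta$ and $\|f_-\|_2\lesssim\eta$. It remains to show that rounding cannot cancel the noise.

Let $\tau>0$ be a small constant, choose a dyadic $r\in[\tau R,2\tau R]$, and put $D=V_{2r}-V_r$. On the spectrum of $D$, the multiplier of $K^{-1}$ is at most $N^{968\tau^2}$. By (7),

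$$DZ=\lambda K^{-1}D\beta+D\big((f_+-w)P_n\big)-D(f_-P_n).$$

Taking $L^1$ norms and using (E5), we get

$$\eta\lesssim\varepsilon+\kappa+\lambda N^{968\tau^2}\|D\beta\|_2+P_n[f_-].\tag{23}$$

We show that the last two terms are $O(\varepsilon)+o(\eta)$.

*Case $\lambda\le N^{-3/4}$.* By (16), $\lambda\|\beta\|_2\lesssim N^{-3/4}$. This settles the third term when $968\tau^2<1/4$. Integrating (7) over $\mathbb T$ gives

$$P_n[f_-]=\lambda\int\beta\,dx+P_n[f_+-w]-Z[1].$$

By (E2), $|Z[1]|\lesssim\sqrt{\log n/n}=o(\eta)$. Thus $P_n[f_-]=O(\varepsilon)+o(\eta)$.

*Case $\lambda>N^{-3/4}$.* Take $u=1/p$, so that $\beta_0-Ku=(v-w)/q+(I-K)u$. Split $u$ into $V_{\sqrt\rho}u$ and the remainder. Then (1), (3), (E7) and Lemma 5(b) give

$$\|\beta_0-Ku\|_{Q_n}\lesssim\sigma^2\rho+\rho^{-t/4}.$$

Put $g=\beta-Ku$. We have $\operatorname{tail}(g)\lesssim\kappa/\lambda\le N^{-48}$. Lemma 6 and (6) yield

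$$\|g\|_2\lesssim\eta/\sqrt\lambda+\sqrt\lambda+\sigma^2\rho+\rho^{-t/4}\lesssim N^{-c_3},$$

where $0<c_3\le\gamma$ does not depend on $\tau$. By (1), $\|D\beta\|_2\lesssim\|g\|_2+r^{-t}\lesssim N^{-c_3}$. Since $\lambda\lesssim\eta$, the third term of (23) is $o(\eta)$ once $968\tau^2<c_3$.

For the fourth term, note that $Ku\ge1/M$, so $g\le-1/M$ wherever $\beta<0$. As $KP_n\lesssim1$,

$$P_n[f_-]\lesssim\nu_-[1]\le-M\nu_-[g]\lesssim\|g\|_2\|\Pi_R\nu_-\|_2+\sqrt N\operatorname{tail}(g).$$

By (5),

$$\|\Pi_R\nu_-\|_2\lesssim\|K_{1/R}\nu_-\|_2\le(\sigma R)^d\|f_-\|_2\lesssim(\log N)^{d/2}\eta.$$

Hence $P_n[f_-]=o(\eta)$.

In both cases, (23) gives $\varepsilon\gtrsim\eta\gtrsim n^{-\gamma}$, with a constant independent of $\sigma$ and $\lambda$. This proves Theorem 3. ∎
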